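# Second-Order Uncertainty Quantification: A Classification of All Shannon-Type Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty measures for second-order distributions are usually justified by checking a candidate against a list of axioms, which leaves open what else the axioms allow. We answer this question for the two composition rules of Sale, Bengs, Caprio and Hüllermeier, additivity and subadditivity, with the latter taken in its conditional (strong) form. A label-invariant measure obeys these rules if and only if it is a nonnegative combination of $H_1,H_2,\dots,H_\infty$, where $H_n$ is the entropy per label of $n$ labels drawn for the same instance. The weights are unique, and no continuity, concavity or functional form is assumed. One further criterion each singles out the default measures of total and aleatoric uncertainty. No nonzero measure of epistemic uncertainty obtained as a difference of such measures is shift-invariant. The proof rests on a characterization of nonnegative combinations of joint entropies, which may be of independent interest.

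## 1 INTRODUCTION

A classifier can be uncertain because the outcome is random (*aleatoric* uncertainty, AU) or because it does not know the outcome's distribution (*epistemic* uncertainty, EU). Bayesian methods, ensembles and evidential networks express both through a second-order distribution, that is, a distribution over class probability vectors. By default, total uncertainty (TU) is then measured by the entropy of the mean prediction, AU by the expected entropy, and EU by their difference (Houlsby et al., 2011; Depeweg et al., 2018).

Wimmer et al. (2023) challenged these measures on axiomatic grounds. Sale et al. (2023) extended their axioms to a list A0–A8 and proposed measures based on distances. Two of the added criteria, subadditivity (A7) and additivity (A8), describe how uncertainty behaves when prediction tasks are combined. Subsequent work has examined further candidates in the light of such lists (Sale et al., 2024; Toure and Stephens, 2026; Alamri et al., 2026). Testing candidates cannot show whether the flaws of the default measures are avoidable. For that, one needs to know all solutions of the axioms.

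For ordinary distributions, Aczél, Forte and Ng (1974) showed that additivity and subadditivity leave only combinations of the Shannon and Hartley entropies. Replacing subadditivity by monotonicity under mixing leads to mixtures of Rényi entropies, as follows from Mu et al. (2021). Rubboli et al. (2026) recently extended the latter result to conditional entropies. These can be read as functionals of a second-order distribution, but they vanish whenever the label is a deterministic function of the unknown truth, so they describe only the aleatoric side. We know of no earlier classification that covers total uncertainty of second-order distributions.

This paper gives one. We determine every label-invariant measure that satisfies A8 and the conditional form of A7. These measures form a cone with one extreme ray for each $n\in\{1,2,\dots,\infty\}$. The default TU is the case $n=1$, and the default AU is the case $n=\infty$. The axioms do not mention repeated sampling, yet they force every measure to be built from a whole number of repeated labels, or from the limit of infinitely many. We then derive uniqueness and impossibility results for TU, AU and EU, and evaluate the measures for Dirichlet distributions. The proofs are in the appendix.

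## 2 SECOND-ORDER UQ

Label spaces $\mathcal Y$ are finite, $K=|\mathcal Y|$, and logarithms are to base 2. We write $\mathbb P(\mathcal Y)$ for the probability simplex and $\mathbb P(\mathbb P(\mathcal Y))$ for the Borel probability measures on it. A second-order distribution $Q$ has mean $\bar p=\mathbb E_{p\sim Q}[p]$. Dirac measures on either level are denoted by $\delta$. Shannon entropy is $H$, mutual information is $I$, and the binary entropy function is $h$.

For $g:\mathcal Y\to\mathcal Z$, let $g_*Q$ be the law of $p\circ g^{-1}$ for $p\sim Q$. Coordinate projections give the *marginals* $Q_{|\mathcal Y_i}$ of a second-order distribution on a product space. The *product* $Q_1\otimes Q_2$ is the law of $p_1\otimes p_2$ for independent $p_1\sim Q_1$ and $p_2\sim Q_2$.

### 2.1 Default and Distance-Based Measures

The default measures are
$$\mathrm{TU}(Q)=H(\bar p),\qquad \mathrm{AU}(Q)=\mathbb E_Q[H(p)],\qquad \mathrm{EU}=\mathrm{TU}-\mathrm{AU}.$$
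Wimmer et al. (2023) object, among other things, that this TU does not increase when $Q$ is spread out around its mean, and that this EU changes when $Q$ is translated.

Sale et al. (2023) instead measure the distance from $Q$ to a reference set. The sets are $\{\delta_{\delta_y}\}$ for TU, the mixtures $\sum_y\lambda_y\delta_{\delta_y}$ for AU, and $\{\delta_p\}$ for EU. Their Wasserstein instantiation gives $\mathrm{TU}(Q)=1-\max_y\bar p(y)$.

### 2.2 Measures Based on Repeated Labels

Draw $p\sim Q$ once, and then draw $Y_1,Y_2,\dots$ independently from $p$. Following Ahdritz et al. (2025), we call $(Y_1,\dots,Y_n)$ an *$n$-snapshot*. Define
$$H_n(Q)=\tfrac1n H(Y_1,\dots,Y_n)\quad(n<\infty),\qquad H_\infty(Q)=\mathbb E_Q[H(p)].$$
These numbers lie in $[0,\log K]$, and $H_1(Q)=H(\bar p)$. Joint predictions of several labels are well known in active learning and in the evaluation of uncertainty estimates (Kirsch et al., 2019; Osband et al., 2023). Our contribution is that the composition rules allow no other building blocks.

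## 3 CLASSIFICATION OF UNCERTAINTY MEASURES

### 3.1 Axiomatic Foundations

A *measure* $U$ assigns a real number to every second-order distribution on every finite label space. We use the numbering of Sale et al. (2023). We read their A7 and A8 on a product $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$, where they are the familiar rules for Shannon entropy. Thus A7 states that $U(Q)\le U(Q_{|\mathcal Y_1})+U(Q_{|\mathcal Y_2})$.

**Definition 3.1.** A measure $U$ is *admissible* if it satisfies the following.

- **L.** $U(g_*Q)=U(Q)$ for every injective $g$.
- **A7⁺.** For every $Q$ on $\mathcal Y_1\times\mathcal Y_2\times\mathcal Y_3$,
$$U(Q)\le U(Q_{|\mathcal Y_1\times\mathcal Y_3})+U(Q_{|\mathcal Y_2\times\mathcal Y_3})-U(Q_{|\mathcal Y_3}).$$
- **A8.** $U(Q_1\otimes Q_2)=U(Q_1)+U(Q_2)$.

**L:** Renaming the classes, or adding a class that never occurs, does not change the uncertainty.

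**A7⁺:** This is A7 for two tasks that share a component, with the shared component counted once. It reduces to A7 when $\mathcal Y_3$ is a singleton. Equivalently, the extra uncertainty contributed by one more target does not increase as other targets are added.

The conditional form excludes a real defect. The measure $2H_2-H_1=H(Y_2\mid Y_1)$ satisfies L, A7 and A8. Let $\theta$ be uniform on $\{1/4,3/4\}$ and $Y\sim\mathrm{Bernoulli}(\theta)$. This measure assigns $h(1/4)$ to the label $(\theta,Y)$, but the larger value $h(3/8)$ to the coarser label $Y$. Under A7⁺, merging classes never increases uncertainty.

Two more of the original criteria will be used in Section 4.

- **A4.** TU is maximal at the continuous uniform distribution on $\mathbb P(\mathcal Y)$.
- **A6.** EU is unchanged when $Q$ is translated within the simplex.

### 3.2 The Admissible Measures

**Theorem 3.1.** *A measure $U$ is admissible if and only if*
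$$U=\sum_{n\in\{1,2,\dots,\infty\}}w_nH_n$$
*for weights $w_n\ge0$ with finite sum. The weights are unique and do not depend on the label space.*

In particular, every admissible measure is nonnegative, weakly continuous and concave in $Q$, although none of this was assumed. A coin known to be fair has uncertainty $\sum_n w_n$. A fixed but unknown bit has uncertainty $\sum_{n<\infty}w_n/n$, because it has to be learned only once per snapshot.

The main step is a result about ordinary random variables. Fix a finite index set $\mathcal J$. A *family* is a tuple $\mathbf X=(X_j)_{j\in\mathcal J}$ of finite-valued random variables. Put $X_S=(X_j)_{j\in S}$ and $\mathbf X\vee\mathbf Y=((X_j,Y_j))_{j\in\mathcal J}$.

**Theorem 3.2.** *Let $\rho$ be a real function of families with the following properties.*

- **T1.** *$\rho(\mathbf X)$ depends only on the joint law of $\mathbf X$, and is unchanged when an entry is recoded injectively on its support.*
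- **T2.** *$\rho(\mathbf X\vee\mathbf Y\vee\mathbf Z)+\rho(\mathbf Z)\le\rho(\mathbf X\vee\mathbf Z)+\rho(\mathbf Y\vee\mathbf Z)$.*
- **T3.** *$\rho(\mathbf X\vee\mathbf Y)=\rho(\mathbf X)+\rho(\mathbf Y)$ when $\mathbf X$ and $\mathbf Y$ are independent.*

*Then there are constants $\mu(S)\ge0$ such that $\rho(\mathbf X)=\sum_{\emptyset\ne S\subseteq\mathcal J}\mu(S)H(X_S)$.*

To prove Theorem 3.2, we use secret sharing to enlarge the index set to a lattice. If this lattice were not distributive, Shannon entropy would satisfy Ingleton's inequality, which it does not. Distributivity then yields the formula.

Theorem 3.2 determines $U$ for labels that reveal one randomly chosen entry of an unknown table. Channel simulation reduces every other label to that case. A one-time pad argument supplies the continuity needed for this reduction.

## 4 CONSEQUENCES FOR TU, AU AND EU

### 4.1 General Case

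**Corollary 4.1.** *Every admissible $U$ satisfies $U(Q)\le U(\delta_{\bar p})$. Moreover, the following are equivalent:*

1. *$U$ satisfies A4.*
2. *$U$ never decreases under a mean-preserving spread.*
3. *$U(Q)=c\,H(\bar p)$ for some $c\ge0$.*

So no admissible TU increases strictly under mean-preserving spreads, as the strict axiom of Wimmer et al. (2023) requires. The default TU is indifferent to such spreads, and up to scale it is the only admissible measure that never moves in the wrong direction.

**Corollary 4.2.** *An admissible $U$ vanishes at $\frac12\delta_{\delta_0}+\frac12\delta_{\delta_1}$ if and only if $U(Q)=c\,\mathbb E_Q[H(p)]$ for some $c\ge0$.*

Every distance-based AU vanishes at this mixture by construction. Hence, whatever the distance, an admissible distance-based AU is a multiple of the default AU. By Corollary 4.1, an admissible distance-based TU that satisfies A4 is a multiple of the default TU.

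The Wasserstein TU is not admissible. It assigns $1/2$ to one fair coin and $3/4$ to two independent ones. Under the product reading, the A8 part of Theorem 4.1 of Sale et al. (2023) therefore does not hold.

**Corollary 4.3.** *Let TU and AU be admissible, and suppose that $\mathrm{EU}=\mathrm{TU}-\mathrm{AU}$ vanishes at every $\delta_p$. Then*
$$\mathrm{EU}(Q)=\sum_{n<\infty}\frac{s_n}{n}\,I(p;Y_1,\dots,Y_n),\qquad\sum_n|s_n|<\infty.$$
*If EU also satisfies A6, then it is identically zero.*

The failure of shift invariance thus cannot be repaired by choosing other admissible measures. One must give up A6, the additive decomposition, or admissibility.

The theorem also shows which measures can be identified when each instance carries $k$ labels.

**Corollary 4.4.** *An admissible $U$ depends on $Q$ only through the law of a $k$-snapshot if and only if it is a nonnegative combination of $H_1,\dots,H_k$.*

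### 4.2 Dirichlet Distribution

Let $Q=\mathrm{Dir}(\boldsymbol\alpha)$, let $\alpha_0=\sum_y\alpha_y$, and write $(x)_n=x(x+1)\cdots(x+n-1)$. A snapshot with class counts $(N_y)$ has probability $\prod_y(\alpha_y)_{N_y}/(\alpha_0)_n$. Therefore
$$H_n(Q)=\frac1n\Big(\log(\alpha_0)_n-\sum_{y}\mathbb E\log(\alpha_y)_{N_y}\Big),$$
where $N_y$ is beta-binomial with parameters $(n,\alpha_y,\alpha_0-\alpha_y)$. This sum has $O(Kn)$ terms. The table shows three binary predictions that the default TU cannot distinguish.

| $Q$ | $H_1$ | $H_2$ | $H_3$ | $H_\infty$ |
|---|---|---|---|---|
| $\delta_{(1/2,1/2)}$ | 1 | 1 | 1 | 1 |
| $\mathrm{Dir}(1,1)$ | 1 | 0.959 | 0.931 | 0.721 |
| $\frac12\delta_{\delta_0}+\frac12\delta_{\delta_1}$ | 1 | 0.5 | 0.333 | 0 |

## 5 CONCLUSION

Under label invariance, additivity and strong subadditivity, choosing an uncertainty measure amounts to choosing weights on the number of repeated labels. This gives the default TU and AU an axiomatic justification. It also shows that two prominent objections to the default measures apply to every nontrivial alternative that obeys the same rules.

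Our classification requires the conditional form of A7. The larger cone defined by L, A7 and A8, which contains $2H_2-H_1$, remains to be described. Continuous label spaces are also left open.

## References

- Aczél, J., Forte, B., and Ng, C. T. (1974). Why the Shannon and Hartley entropies are 'natural'. *Adv. Appl. Probab.* 6, 131–146.
- Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., and Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. *ICLR*.
- Alamri, R., Caprio, M., and Brown, G. (2026). Subjective risk decomposition: A new view for uncertainty quantification. arXiv:2607.15196.
- Benaloh, J. and Leichter, J. (1988). Generalized secret sharing and monotone functions. *CRYPTO*.
- Birkhoff, G. (1967). *Lattice Theory*, 3rd ed. AMS.
- Depeweg, S., Hernández-Lobato, J. M., Doshi-Velez, F., and Udluft, S. (2018). Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning. *ICML*.
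- Hammer, D., Romashchenko, A., Shen, A., and Vereshchagin, N. (2000). Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.* 60, 442–464.
- Houlsby, N., Huszár, F., Ghahramani, Z., and Lengyel, M. (2011). Bayesian active learning for classification and preference learning. arXiv:1112.5745.
- Kirsch, A., van Amersfoort, J., and Gal, Y. (2019). BatchBALD: Efficient and diverse batch acquisition for deep Bayesian active learning. *NeurIPS*.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64. arXiv:1701.02827.
- Matúš, F. and Studený, M. (1995). Conditional independences among four random variables I. *Combin. Probab. Comput.* 4, 269–278.
- Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.
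- Osband, I., et al. (2023). Epistemic neural networks. *NeurIPS*.
- Rubboli, R., Haapasalo, E., and Tomamichel, M. (2026). A complete characterisation of conditional entropies. arXiv:2601.23213.
- Sale, Y., Bengs, V., Caprio, M., and Hüllermeier, E. (2023). Second-order uncertainty quantification: A distance-based approach. arXiv:2312.00995.
- Sale, Y., Hofman, P., Löhr, T., Wimmer, L., Nagler, T., and Hüllermeier, E. (2024). Label-wise aleatoric and epistemic uncertainty quantification. arXiv:2406.02354.
- Shamir, A. (1979). How to share a secret. *Commun. ACM* 22, 612–613.
- Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell Syst. Tech. J.* 28, 656–715.
- Toure, M. D. and Stephens, D. A. (2026). Not just how much, but where: Decomposing epistemic uncertainty into per-class contributions. arXiv:2602.21160.
- Wimmer, L., Sale, Y., Hofman, P., Bischl, B., and Hüllermeier, E. (2023). Quantifying aleatoric and epistemic uncertainty in machine learning: Are conditional entropy and mutual information appropriate measures? *UAI*.

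## A PROOFS

Variables are finite-valued unless stated otherwise, and probability spaces are enlarged when needed. We use three published results.

**F1** (Aczél, Forte and Ng, 1974). A symmetric, expansible, additive and subadditive function of finite probability vectors has the form $cH(p)+c'\log|\operatorname{supp}p|$ with $c,c'\ge0$. Here *expansible* means unchanged by adding outcomes of probability zero.

**F2** (Li and El Gamal, 2018, Theorem 1). For finite-valued $X,Y$ there is a finite-valued $B$, independent of $Y$, such that $X$ is a function of $(Y,B)$ and
$$I(Y;B\mid X)=H(X\mid B)-I(X;Y)\le\log(I(X;Y)+1)+4.$$

**F3** (Dedekind and Birkhoff; see Birkhoff, 1967). A lattice is distributive if and only if it contains neither the pentagon nor the diamond as a sublattice.

### Proof of Theorem 3.2

Write $\rho(\mathbf X,\mathbf Z)=\rho(\mathbf X\vee\mathbf Z)$ and $\rho(\mathbf X\mid\mathbf Z)=\rho(\mathbf X,\mathbf Z)-\rho(\mathbf Z)$. By T3, $\rho$ vanishes on constant families. T2 says that $\rho(\mathbf X\mid\mathbf Y,\mathbf Z)\le\rho(\mathbf X\mid\mathbf Z)$, and the choice $\mathbf Y=\mathbf X$ gives $\rho(\mathbf X\mid\mathbf Z)\ge0$. So $\rho$ obeys the chain rule and the Shannon inequalities. Two consequences will be used repeatedly.

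- If $\rho(\mathbf X\mid\mathbf Z)=0$, then $\mathbf X$ can be added to or removed from any list of arguments that contains $\mathbf Z$.
- If $\mathbf B$ is independent of $(\mathbf X,\mathbf Z)$, then $\rho(\mathbf X\mid\mathbf Z,\mathbf B)=\rho(\mathbf X\mid\mathbf Z)$.

**Step 1: One variable.** Let $\varphi$ be a function of a single variable that satisfies T1–T3. Then F1 applies to $\varphi$. Let $Z$ be a fair bit. Given $Z=0$, let $X=Y=0$, and given $Z=1$, let $X,Y$ be independent fair bits. The Shannon terms in T2 cancel, leaving $c'\log(5\cdot2)\le c'\log(3\cdot3)$. Hence $c'=0$ and $\varphi=cH$.

For $J\subseteq\mathcal J$, let $[X]_J$ be the family with entry $X$ at the indices in $J$ and a constant elsewhere. By the previous paragraph,
$$\rho([X]_J)=m(J)H(X)$$
for some set function $m$. It is monotone and submodular, and $m(\emptyset)=0$.

If $X$ is a function of a variable $\Omega$, then
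$$\rho([X]_J\mid[\Omega]_L)=\big(m(J\cup L)-m(L)\big)H(X).\tag{1}$$
This is clear for $\Omega=X$. In general, F2 makes $\Omega$ a function of $(X,B)$ with $B$ independent of $X$. Then
$$\rho([X]_J\mid[X]_L)\ge\rho([X]_J\mid[\Omega]_L)\ge\rho([X]_J\mid[X]_L,[B]_L)=\rho([X]_J\mid[X]_L).$$

**Step 2: Two variables.** Fix $J,L$ and put $\gamma=m(J)+m(L)-m(J\cup L)\ge0$. We claim that
$$\rho([X]_J,[Y]_L)=m(J)H(X)+m(L)H(Y)-\gamma I(X;Y).\tag{2}$$
Let $d(X,Y)=\rho([X]_J)+\rho([Y]_L)-\rho([X]_J,[Y]_L)$. With $\Omega=(X,Y)$, T2 gives
$$\rho([\Omega]_{J\cup L})+\rho([X]_J,[Y]_L)\le\rho([\Omega]_J,[Y]_L)+\rho([X]_J,[\Omega]_L).$$
Evaluating the right side by (1) yields $d(X,Y)\ge\gamma I(X;Y)$.

For the converse, take $B$ from F2. Since $B$ is independent of $Y$,
$$\begin{aligned}
d(X,Y)&\le\rho([Y]_L\mid[B]_J)-\rho([Y]_L\mid[X,B]_J)\\
&=\rho([X]_J\mid[B]_J)-\rho([X]_J\mid[B]_J,[Y]_L)\\
&\le\rho([X]_J\mid[B]_J)-\rho([X]_J\mid[B]_J,[X,Y,B]_L)\\
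&=\gamma H(X\mid B).
\end{aligned}$$
The last line uses (1) for $(X,B)$ and for $B$. Apply this bound to $n$ independent copies of $(X,Y)$. By T3 and F2,
$$n\,d(X,Y)\le\gamma\big(nI(X;Y)+\log(nI(X;Y)+1)+4\big).$$
Dividing by $n$ and letting $n\to\infty$ proves (2).

**Step 3: Adjoining a meet.** Keep $J,L,\gamma$ as above. We extend $\rho$ to a new index $*$, preserving T1–T3, so that
$$m(\{*\})=\gamma,\qquad m(J\cup\{*\})=m(J),\qquad m(L\cup\{*\})=m(L).\tag{3}$$
The construction is the additive sharing that realizes a conjunction in secret sharing (Benaloh and Leichter, 1988).

Encode the entry $Z$ at index $*$ in a finite abelian group $G$. Let the pad $R$ be uniform on $G$ and independent of all other variables. Define
$$\sigma(Z)=[R]_J\vee[R+Z]_L,\qquad\kappa_G=m(J\cup L)\log|G|,$$
$$\rho'(\mathbf X;Z)=\rho(\mathbf X,\sigma(Z))-\kappa_G.$$
Since $I(R;R+Z)=\log|G|-H(Z)$, equation (2) gives
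$$\rho(\sigma(Z))=\kappa_G+\gamma H(Z).\tag{4}$$
If $Z'$ is encoded in $G'$ and has an independent pad $R'$, then $\sigma(Z)\vee\sigma(Z')$ is a recoding of $\sigma((Z,Z'))$ for the group $G\times G'$. Also $\kappa_{G\times G'}=\kappa_G+\kappa_{G'}$.

We first check that the encoding does not matter. Suppose $Z'$ is a function of $Z$. Then
$$\begin{aligned}
\kappa_{G'}=\rho(\sigma(Z')\mid\sigma(Z))&\ge\rho(\sigma(Z')\mid\mathbf X,\sigma(Z))\\
&\ge\rho(\sigma(Z')\mid\mathbf X,\sigma(Z),[Z']_L)\\
&=\rho([R']_{J\cup L}\mid\mathbf X,\sigma(Z),[Z']_L)=\kappa_{G'}.
\end{aligned}$$
The first equality is (4), and the last holds because $R'$ is independent of the conditioning families. Hence $\rho'(\mathbf X;(Z,Z'))=\rho'(\mathbf X;Z)$. If $Z$ and $Z'$ determine each other, symmetry gives $\rho'(\mathbf X;Z)=\rho'(\mathbf X;Z')$.

So $\rho'$ is well defined and satisfies T1. Taking $G$ trivial shows that it extends $\rho$. For T2 and T3, give each of the families involved its own independent pad and apply the corresponding property of $\rho$. The constants $\kappa$ cancel.

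The first identity in (3) is (4). For the second, (1) gives
$$\rho'([Z]_J;Z)=\rho([Z,R]_J,[R+Z]_L)-\kappa_G=m(J)H(Z).$$
The third follows in the same way from $\rho([R]_J,[Z,R+Z]_L)$.

**Step 4: A distributive lattice.** Apply Step 3 successively to all pairs of subsets of $\mathcal J$. Then do the same for the enlarged index set, and so on. This produces a countable index set and an extension of $\rho$ to families with finitely many nonconstant entries. Every pair of finite index sets $J,L$ now has an index $*$ satisfying (3).

For finite index sets, write $J\preceq L$ if $m(J\cup L)=m(L)$. Equivalently, $\rho([X]_J\mid[X]_L)=0$ for every $X$. This is a preorder in which $J\cup L$ is a least upper bound of $J$ and $L$.

By (3), $\{*\}$ is a lower bound of $J$ and $L$. If $N$ is another lower bound, submodularity gives
$$m(N\cup\{*\})\le m(J)+m(L)-m(J\cup L)=m(\{*\}),$$
so $N\preceq\{*\}$. The equivalence classes therefore form a lattice. On this lattice $m$ is strictly increasing, and
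$$m(J\wedge L)+m(J\cup L)=m(J)+m(L).\tag{5}$$

A pentagon contains two distinct comparable elements that have the same meet and the same join with a third. By (5) they would have the same value of $m$, which is impossible.

Suppose there is a diamond with bottom $O$ and middle elements $J_1,J_2,J_3$. By (5), there is $\beta>0$ such that $m(J_i)=m(O)+\beta$ and $m(J_i\cup J_j)=m(O)+2\beta$ for $i\neq j$. We adapt the derivation of Ingleton's inequality from common information, together with a standard distribution that violates it (see Hammer et al., 2000; Matúš and Studený, 1995).

Let $C,D$ be independent fair bits, and put
$$\Omega=(C,D),\qquad A=\min(C,D),\qquad A'=\max(C,D).$$
Then $\iota:=I(A;A')>0$. On the other hand, $I(A;A'\mid C)=I(A;A'\mid D)=0$, because fixing $C$ or $D$ makes one of $A,A'$ constant.

Write $\tau(\cdot)=\rho(\cdot\mid[\Omega]_O)/\beta$ and $[X]_i=[X]_{J_i}$. For a function $X$ of $\Omega$ and $i\ne j$, equation (1) gives $\tau([X]_i)=\tau([X]_i\mid[\Omega]_j)=H(X)$. Any conditioning between these two gives the same value. So for functions $X,Y$ of $\Omega$,
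$$\tau([X]_i,[Y]_j)=H(X)+H(Y).$$

For functions $Z$ of $\Omega$, define $\psi(Z)=\tau([Z]_3\mid[A]_1,[A']_2)$. This function obeys the Shannon inequalities. Suppose $Z$ determines $A$. Using first $J_2\preceq J_1\cup J_3$ and then $J_1\preceq J_2\cup J_3$, we get
$$\tau([Z]_3,[A]_1,[A']_2)=\tau([Z]_3,[A]_1,[A,A']_2)=\tau([Z]_3,[A,A']_2)=H(Z)+H(A,A').$$
Thus $\psi(Z)=H(Z)-\iota$. By symmetry, the same holds if $Z$ determines $A'$. It follows that
$$\psi(C)\le\psi(A,C)+\psi(A',C)-\psi(A,A',C)=H(C)+I(A;A'\mid C)-\iota=1-\iota.$$
Likewise $\psi(D)\le1-\iota$. But then
$$2-\iota=\psi(C,D)\le\psi(C)+\psi(D)\le2-2\iota,$$
which contradicts $\iota>0$. By F3, the lattice is distributive.

**Step 5: The formula.** For nonempty $S\subseteq\mathcal J$, let the finite set $M_S$ represent $\bigwedge_{j\in S}\{j\}$, with $M_{\{j\}}=\{j\}$. List these sets $S$ in order of nonincreasing size, and put
$$P_S=\bigcup_{S'\text{ before }S}M_{S'},\qquad N_S=\bigcup_{S'\supsetneq S}M_{S'}.$$
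Every strict superset of $S$ precedes $S$, and no predecessor of $S$ is contained in $S$. Distributivity therefore gives, in the lattice,
$$M_S\wedge P_S=\bigcup_{S'\text{ before }S}M_{S\cup S'}=N_S.$$
Set $\mu(S)=m(M_S)-m(N_S)\ge0$. By (5), we also have $\mu(S)=m(M_S\cup P_S)-m(P_S)$.

Let $\mathbf X$ be a family on $\mathcal J$. Since $M_S\preceq\{j\}$ for $j\in S$, adding all the families $[X_S]_{M_S}$ to $\mathbf X$ does not change $\rho$. Those with $|S|=1$ make up $\mathbf X$ itself. By the chain rule,
$$\rho(\mathbf X)=\sum_S\rho\big([X_S]_{M_S}\,\big|\,[X_{S'}]_{M_{S'}}:S'\text{ before }S\big).$$
The term for $S$ is at most $\rho([X_S]_{M_S}\mid[X_S]_{N_S})$ and at least $\rho([X_S]_{M_S}\mid[X_{\mathcal J}]_{P_S})$. By (1), both bounds equal $\mu(S)H(X_S)$. ∎

### Proof of Theorem 3.1

**Sufficiency.** A snapshot of a marginal of $Q$ is a marginal of a snapshot of $Q$. A snapshot of $Q_1\otimes Q_2$ is a pair of independent snapshots. So for finite $n$, the measure $H_n$ inherits L, A7⁺ and A8 from Shannon entropy. For $H_\infty$, apply these properties to each $p$ and integrate. Nonnegative summable combinations preserve them.

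**Notation for necessity.** Let $U$ be admissible. Consider a random element $\theta$, not necessarily finite-valued, which represents the truth. For a variable $Y$ on the same space, write $U(Y)$ for the value of $U$ at the law of $\Pr(Y\in\cdot\mid\theta)$. Every $Q$ arises in this way, with $\theta=p\sim Q$.

Put $U(Y\mid Z)=U(Y,Z)-U(Z)$. As for $\rho$, the axioms imply that $U$ vanishes on constants and obeys the Shannon inequalities.

Call a variable *aleatoric* if it is independent of $\theta$, and *epistemic* if it is a function of $\theta$. On each of these two classes, Step 1 of the previous proof applies. So there are $a,b\ge0$ with
$$U=aH\ \text{ on aleatoric variables},\qquad U=bH\ \text{ on epistemic variables}.$$

A *fresh* variable $B$ is one drawn independently of $\theta$ and of the other variables under consideration. We may leave it aleatoric, or make it epistemic by appending it to $\theta$. In both cases the values of $U$ on the other variables are unchanged, and A8 gives $U(Y,B)=U(Y)+U(B)$. Hence
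$$U(Y\mid Z,B)=U(Y\mid Z).\tag{6}$$

**Step 1: The one-time pad** (Shannon, 1949). Let $Y$ take values in $\mathbb Z/K\mathbb Z$, and let $R$ be fresh, aleatoric and uniform on this group. Then $Y+R$ is aleatoric and uniform, so
$$U(Y)=U(Y\mid R)=U(Y+R\mid R)\le U(Y+R)=a\log K.\tag{7}$$

**Step 2: Rare events.** Let $\eta(\varepsilon)$ be the supremum of $U(V)$ over all $\{0,1\}$-valued $V$ with $\Pr(V=1)\le\varepsilon$, for all choices of $\theta$. We show that $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $N\ge2$ and $\Pr(V=1)\le N^{-2}$. Without changing $U(V)$, we may take $V=\mathbf 1[u<q(\theta)]$, where $\theta,u$ are independent and uniform on $(0,1)$ and $q$ is nonincreasing. Then $q(1/N)\le1/N$. Hence $V=\max(VE,VE')$, where $E=\mathbf 1[\theta\le1/N]$ and $E'=\mathbf 1[u\le1/N]$.

Let $R$ be a fresh aleatoric fair bit. We have $VE=RE\oplus(R\oplus V)E$, and the two summands have the same conditional law given $\theta$. The same holds with $E'$ in place of $E$. Since $RE'$ is aleatoric and $E$ is epistemic,
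$$U(V)\le2U(RE)+2U(RE')\le2U(RE\mid E)+2b\,h(1/N)+2a\,h(1/(2N)).$$
It remains to bound $U(RE\mid E)$.

Let $T$ be epistemic and uniform on $\{1,\dots,N\}$, and put $E_j=\mathbf 1[T=j]$. Let $R_1,\dots,R_N$ be independent fresh aleatoric fair bits. Then $R_T$ is a fair bit independent of the truth, so
$$a=U(R_T\mid T)=\sum_{j=1}^NU\big(R_jE_j\mid T,(R_iE_i)_{i<j}\big).$$
For fixed $j$, realize $T$ as a function of $E_j$ and a fresh epistemic $B$ that is uniform on $\{1,\dots,N\}\setminus\{j\}$. The $j$-th term is then at least $U(R_jE_j\mid E_j,B,R_1,\dots,R_{j-1})$, which equals $U(RE\mid E)$ by (6). Thus $U(RE\mid E)\le a/N$, and the claim follows.

**Step 3: Comparison with Shannon entropy.** For all variables $Y,Z$,
$$U(Y\mid Z)\le aH(Y\mid Z).\tag{8}$$
To see this, take $n$ independent copies of $(\theta,Y,Z)$, and collect the copies of $Y$ and $Z$ in vectors $\bar Y$ and $\bar Z$. Fix $r>H(Y\mid Z)$. For each value $\bar z$, the set of $\bar y$ with $\Pr(\bar y\mid\bar z)\ge2^{-nr}$ has at most $2^{nr}$ elements. Number them starting from 1.

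Let $C$ be the number of $\bar Y$ in the set belonging to $\bar Z$, with $C=0$ if $\bar Y$ is not in this set. By the law of large numbers, $\varepsilon_n=\Pr(C=0)\to0$. The vector $\bar Y$ is a function of $\bar Z$, $C$ and the $nK$ bits $\mathbf 1[C=0,\bar Y_i=y]$. By A8 and (7),
$$nU(Y\mid Z)=U(\bar Y\mid\bar Z)\le a(nr+1)+nK\eta(\varepsilon_n).$$
Divide by $n$, let $n\to\infty$, and then let $r\downarrow H(Y\mid Z)$.

**Step 4: A random entry of an unknown table.** Let $W$ be aleatoric with support $\mathcal J$. For an epistemic family $\mathbf X=(X_j)_{j\in\mathcal J}$, define
$$\rho_W(\mathbf X)=U(X_W\mid W).$$
This depends only on the laws of $W$ and $\mathbf X$. It satisfies T1 by L, and T2 by A7⁺. If $\mathbf X$ and $\mathbf Y$ are independent, then (6) gives
$$U(Y_W\mid W)\ge U(Y_W\mid W,X_W)\ge U(Y_W\mid W,\mathbf X)=U(Y_W\mid W),$$
which proves T3. By Theorem 3.2,
$$\rho_W(\mathbf X)=\sum_{S\neq\emptyset}\mu_W(S)H(X_S),\qquad\mu_W\ge0.$$

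We now determine $\mu_W$. Let $\Xi$ be an epistemic fair bit. For an aleatoric bit $E$ with $\Pr(E=1)=t$, put $f(t)=U(\Xi E\mid E)$. Given $A\subseteq\mathcal J$, take $E=\mathbf 1[W\in A]$, and realize $W$ as a function of $E$ and a fresh aleatoric $B$. Then
$$U(\Xi E\mid E)\ge U(\Xi E\mid W)\ge U(\Xi E\mid E,B)=U(\Xi E\mid E).$$
The middle term is $\rho_W([\Xi]_A)$, so
$$\sum_{S:\,S\cap A\ne\emptyset}\mu_W(S)=f(\Pr(W\in A))\qquad\text{for all }A\subseteq\mathcal J.\tag{9}$$
In particular, $f$ is nondecreasing. By Möbius inversion, equations (9) determine $\mu_W$ uniquely.

Take $W$ uniform on $N$ points. By uniqueness, $\mu_W$ is invariant under permutations. Let $\nu_N(n)$ be the total weight of the sets of size $n$. Evaluating $\rho_W$ on independent fair bits and using (7) gives
$$\sum_nn\,\nu_N(n)=U(X_W\mid W)\le a.$$
Choose a subsequence of the factorials $N$ along which $\nu_N(n)\to c_n$ for every $n$. Then $\sum_nnc_n\le a$ by Fatou's lemma. For rational $t\in[0,1]$ and large $N$ in this subsequence, (9) reads
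$$f(t)=\sum_{n\le N}\nu_N(n)\left(1-\binom{(1-t)N}{n}\Big/\binom Nn\right).$$
The terms with $n>M$ contribute at most $a/M$, so we may pass to the limit:
$$f(t)=\sum_{n\ge1}c_n\big(1-(1-t)^n\big).\tag{10}$$
The right side is continuous and $f$ is monotone. Hence (10) holds for all $t\in[0,1]$.

For an arbitrary $W$, let $W_1,W_2,\dots$ be independent copies. By (10), the weights $\sum_nc_n\Pr(\{W_1,\dots,W_n\}=S)$ solve (9). They therefore equal $\mu_W(S)$.

Now define
$$w_n=nc_n\quad(n<\infty),\qquad w_\infty=a-\sum_{n<\infty}w_n\ge0,\qquad U_0=\sum_nw_nH_n.$$
The measure $U_0$ is admissible and has the same constant $a$ as $U$. An $n$-snapshot of the label $(W,X_W)$ has entropy
$$nH(W)+\sum_S\Pr(\{W_1,\dots,W_n\}=S)\,H(X_S),\tag{11}$$
and $H_\infty$ assigns this label the value $H(W)$. Summing with the weights gives
$$U_0(W,X_W)=aH(W)+\rho_W(\mathbf X)=U(W,X_W).\tag{12}$$

**Step 5: Finitely supported $Q$.** Let $\theta=p\sim Q$ be finite-valued, and let $Y$ be drawn from $p$. By F2, $Y=g(\theta,W)$ for some aleatoric $W$ with
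$$I(\theta;W\mid Y)\le\log(\log K+1)+4.$$
Thus $Y=X_W$ for the epistemic family $X_j=g(\theta,j)$, and (12) gives $U(W,Y)=U_0(W,Y)$.

By (8), $U(W\mid Y)\le aH(W\mid Y)$. In the other direction, (8) also gives
$$\begin{aligned}
U(W\mid Y)\ge U(W\mid Y,\theta)&=U(W\mid\theta)-U(Y\mid\theta)\\
&\ge aH(W)-aH(Y\mid\theta)=aH(W\mid Y,\theta).
\end{aligned}$$
Both bounds hold for $U_0$ as well. Consequently,
$$|U(Q)-U_0(Q)|=|U(W\mid Y)-U_0(W\mid Y)|\le aI(\theta;W\mid Y)\le a\big(\log(\log K+1)+4\big).$$
Apply this to $Q^{\otimes n}$. By A8 the left side is multiplied by $n$, while the right side is $O(\log n)$. Hence $U(Q)=U_0(Q)$.

**Step 6: General $Q$.** Let $\theta=p\sim Q$ and $0<\varepsilon\le1/2$. Round $p$ measurably to a point $p'$ of a finite set, within total variation distance $\varepsilon$. Given $\theta$, draw $(Y,Y')$ from the standard maximal coupling of $p$ and $p'$. By (8) and Fano's inequality,
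$$|U(Y)-U(Y')|\le\max\{U(Y\mid Y'),U(Y'\mid Y)\}\le a\big(h(\varepsilon)+\varepsilon\log K\big).$$
The same bound holds for $U_0$, and $U(Y')=U_0(Y')$ by Step 5. Letting $\varepsilon\to0$ gives $U=U_0$.

**Uniqueness.** For any representation $U=\sum_nw_nH_n$, equation (11) gives $f(t)=\sum_{n<\infty}(w_n/n)(1-(1-t)^n)$. This power series in $1-t$ determines $w_n$ for every finite $n$. The identity $a=\sum_nw_n$ then determines $w_\infty$. ∎

### Proof of Corollary 4.1

By Theorem 3.1,
$$U(\delta_{\bar p})-U(Q)=\sum_nw_n\big(H_1(Q)-H_n(Q)\big).$$
Suppose $Q$ is not a Dirac measure. Then $\Pr(Y_1=Y_2=y)-\bar p(y)^2=\operatorname{Var}p(y)>0$ for some $y$. So $Y_1$ and $Y_2$ are dependent, and $H_n(Q)<H_1(Q)$ for $2\le n<\infty$. Strict concavity of $H$ gives the same for $n=\infty$.

Hence $U(Q)\le U(\delta_{\bar p})$, and equality for a single non-Dirac $Q$ forces $w_n=0$ for all $n\ge2$. Each of statements 1 and 2 gives this equality for the continuous uniform distribution, which is a mean-preserving spread of $\delta_{\bar p}$. So each implies statement 3. Conversely, $cH(\bar p)$ satisfies both. ∎

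### Proof of Corollary 4.2

The value of $U$ at this mixture is $\sum_{n<\infty}w_n/n$. It is zero exactly when $U=w_\infty H_\infty$. ∎

### Proof of Corollary 4.3

Theorem 3.1 gives $\mathrm{EU}=\sum_ns_nH_n$ with $\sum_n|s_n|<\infty$. Vanishing at Dirac measures means that $\sum_ns_n=0$, where the sum includes $n=\infty$. The formula now follows from $H_n-H_\infty=I(p;Y_1,\dots,Y_n)/n$.

Assume A6. On the labels $\{0,1,2\}$, let $p=t\delta_\Xi+(1-t)q$, where $\Xi\sim\mathrm{Bernoulli}(\varepsilon)$, $t\in(0,1)$ and $q$ is a fixed distribution. Changing $q$ translates the law of $p$. For $q=\delta_2$,
$$\mathrm{EU}=h(\varepsilon)\sum_{n<\infty}\frac{s_n}{n}\big(1-(1-t)^n\big).$$
For uniform $q$, the two possible values $p_0,p_1$ of $p$ have full support. Therefore
$$\tfrac1nI(p;Y_1,\dots,Y_n)\le I(p;Y_1)\le\varepsilon D_{\mathrm{KL}}(p_1\|p_0),$$
so $\mathrm{EU}=O(\varepsilon)$. The two values of EU agree by A6, and $\varepsilon/h(\varepsilon)\to0$ as $\varepsilon\to0$. Thus $\sum_{n<\infty}(s_n/n)(1-(1-t)^n)=0$ for all $t\in(0,1)$, and every $s_n$ is zero. ∎

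### Proof of Corollary 4.4

The condition is clearly sufficient. For necessity we use random polynomials, as in Shamir (1979).

Let $\mathbb F$ be a finite field with more than $k$ elements. Let $P$ be an epistemic, uniformly random polynomial over $\mathbb F$ of degree less than $d$, and let $W$ be aleatoric and uniform on $\mathbb F$. Consider the label $(W,P(W))$. The values of $P$ at any $d$ distinct points are independent and uniform, and they determine $P$. So the choices $d=k$ and $d=k+1$ give the same law of a $k$-snapshot. By (11), their values of $U$ differ by
$$\log|\mathbb F|\sum_{n<\infty}\frac{w_n}{n}\Pr\big(|\{W_1,\dots,W_n\}|>k\big).$$
Hence $w_n=0$ for $k<n<\infty$.

It follows that $w_\infty H_\infty$ is also determined by the law of a $k$-snapshot. For two labels, this law depends only on the first $k$ moments of $p(1)$. Since $h$ is not a polynomial, some finitely supported signed measure on $[0,1]$ annihilates $1,x,\dots,x^k$ but not $h$. Its normalized positive and negative parts have the same first $k$ moments and different values of $H_\infty$. Therefore $w_\infty=0$. ∎
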